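# Tree Structure of M-convex Functions Closed under Scaling

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An M-convex function need not stay M-convex on a coarser lattice. We study those that always do. On a box whose dilation by a fixed factor lies in the effective domain, such a function is a sum of three-variable functions arranged along one tree, up to an error of the order of the largest change caused by one exchange in the dilated box. The constants depend only on the dimension, and this order of error is optimal. For continuous finite-valued functions on a real hyperplane we obtain an exact classification: all lattice samplings are M-convex if and only if the function is such a sum with M-convex terms.

*key words: M-convex function, scaling, tree metric, discrete convex analysis.*

## 1. Introduction

A convex function stays convex when the unit of length is changed. Scaling algorithms exploit this by solving a problem on a coarse grid before refining it. In discrete convex analysis [11], L-convex functions have the corresponding property, but M-convex functions do not.

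Let $V=\{1,\dots,n\}$, let $\chi_i$ be the $i$th unit vector, and write $x(S)=\sum_{i\in S}x(i)$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\operatorname{dom}f\neq\emptyset$ is *M-convex* if it has the following property.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $i$ with $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ and
$$f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).$$

We call $f$ *scalable* if $f^{\alpha,b}(x)=f(\alpha x+b)$ is M-convex for every positive integer $\alpha$ and every $b\in\operatorname{dom}f$.

Moriguchi, Murota and Shioura [9] singled out this class and gave fast minimization algorithms for it. They showed that it contains the separable, quadratic and laminar M-convex functions. The name comes from related work on submodular flows [8]. Later algorithms dispense with scalability [6], [15], [16], but do not describe the class. The surveys [12], [13] record the same examples, together with functions of very few variables. We know of no earlier result in the converse direction.

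The closest structural result is due to Hirai and Murota [4]. They showed that quadratic M-convex functions are laminar, and that the second differences of an M-convex function at a point form a tree metric. Balkanski and Paes Leme [1] used such local trees to decide when gross substitutes valuations can be added. For a general M-convex function, however, the tree changes from point to point.

This paper shows that scalability forces a common tree at large scales. A trivalent tree with leaf set $V$ divides $V$ into three branches at each inner vertex. We consider sums, over the inner vertices, of functions of the three branch totals.

- If the domain of a scalable function contains a box of radius $CR$, then on the concentric box of radius $R$ the function is within $CG$ of such a sum (Theorem 3.1). Here $C$ depends only on $n$, and $G$ bounds the effect of a single exchange in the larger box. The order $G$ is optimal.
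- A continuous real-valued function on the hyperplane $x(V)=0$ is M-convex on every scaled and shifted lattice exactly when it is such a sum with M-convex terms (Theorem 3.2). Thus a condition that allows a separate choice of exchange at each point and scale reduces to one of finitely many linear systems.

Section 2 gives definitions and examples, and Section 3 states the theorems. Section 4 contains the main argument, which concerns four coordinates. Section 5 completes the proofs.

## 2. Scalable Functions and Tree-convex Functions

Assume $n\ge3$, and put
$$H=\{x\in\mathbf R^V\mid x(V)=0\},\quad H_{\mathbf Z}=H\cap\mathbf Z^V,\quad B(\rho)=\{x\in H\mid\|x\|_\infty\le\rho\}.$$
After a translation, the domain of an M-convex function lies in $H_{\mathbf Z}$.

We use two facts from [11, Ch. 6]. First, an M-convex function $f$ agrees at integer points with its convex closure $\bar f$. Second, the *local exchange theorem* says that if $\operatorname{dom}f$ is an M-convex set, it suffices to check (M-EXC) when $\|x-y\|_1=4$.

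For $t\ge0$ and $y\in\mathbf R^V$ with $y(V)=-2t$, write $f_{ij}=f(y+t(\chi_i+\chi_j))$. Consider the rhombus and octahedron conditions:

**(R)** $f_{ii}+f_{jl}\ge f_{ij}+f_{il}$ whenever $j,l\ne i$.

**(O)** For distinct $i,j,k,l$, the minimum of $f_{ij}+f_{kl}$, $f_{ik}+f_{jl}$, $f_{il}+f_{jk}$ is attained at least twice.

A scalable function satisfies both for all integral $(y,t)$ at which the values involved are finite. Conversely, by the local exchange theorem, these conditions make a function $H_{\mathbf Z}\to\mathbf R$ scalable. An instance of (R) of integral size $t$ is a sum of $t^2$ instances of size 1, so only (O) depends on the scale.

A *split* is a bipartition of $V$, named by either of its sides. Two splits are *incompatible* if all four intersections of their sides are nonempty. Let $T$ be a trivalent tree with leaf set $V$. Each edge defines a split. Each inner vertex $v$ has three branches with leaf sets $A,A',A''$, and we put $\pi_v(x)=(x(A),x(A'),x(A''))$. A *$T$-sum* is a function
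$$g(x)=\sum_{v\text{ inner}}h_v(\pi_v(x)).$$

On $H_{\mathbf Z}$, we call $g$ *$T$-convex* if $\operatorname{dom}g\ne\emptyset$ and every $h_v$ is M-convex. On $H$, we instead require each $h_v$ to be real-valued and continuous and to satisfy (R) for all real $(y,t)$. For a smooth $h_v$, written as $h(a,b)$ in two of its arguments, this means
$$0\le h_{ab}\le\min\{h_{aa},h_{bb}\}.$$
A function is *tree-convex* if it is $T$-convex for some $T$. Separable terms give the laminar convex functions. The term $a^2+b^2+\tanh a\tanh b$ shows that the class is larger. Up to sign, three-variable M-convex functions are the hives of [7].

**Proposition 2.1:** A tree-convex function on $H_{\mathbf Z}$ is scalable. If $g$ is tree-convex on $H$, then $g^{\alpha,b}$ is M-convex on $H_{\mathbf Z}$ for all real $\alpha>0$ and $b\in H$.

*Proof.* We use the path argument given for laminar functions in [9]. Let $x,y\in\operatorname{dom}g$ with $x(i)>y(i)$, and walk from the leaf $i$. Suppose we enter $v$ from a branch $A$ with $x(A)>y(A)$. Then (M-EXC) for $h_v$ selects a branch $A'$ with $x(A')<y(A')$, and we leave along it. The walk ends at a leaf $j$ with $x(j)<y(j)$. Adding the inequalities collected on the way gives (M-EXC) for $g$.

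It remains to see that the scaled terms are M-convex. A three-variable M-convex function is L$^\natural$-convex in $(x(1),-x(2))$ and conversely, so it is scalable [11], [13]. In the real case, apply (R) and the local exchange theorem. □

**Example 2.2** (A scalable function that is not a tree sum)**:** Let $n\ge4$, and on $H_{\mathbf Z}$ put
$$f(x)=\sum_i x(i)^2+\min_i x(i).$$
In (R) with $t=1$, the first term contributes at least $2$ and the second at least $-2$.

In (O), the first term contributes equally to the three sums. Suppose $y(i)\le y(j)\le y(k)\le y(l)$. Let $c$ be the minimum of $y(i)+t$ and the coordinates of $y$ outside these four. The second term contributes $\min\{c,y(i)\}+\min\{c,y(k)\}$ to the first sum, and $\min\{c,y(i)\}+\min\{c,y(j)\}$ to both others. Hence $f$ is scalable.

For $y=(-3s,-3s,-s,-s,0,\dots,0)$ and $t=4s$, the sum $f_{12}+f_{34}$ exceeds the other two by $2s$. By symmetry, each pairing of $\{1,2,3,4\}$ can be made the larger one. For a $T$-sum, the two pairings not separated by an edge of $T$ always give equal sums. Therefore every $T$-sum differs from $f$ by at least $s/2$ at some lattice point of $B(3s)$.

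## 3. Theorems on the Structure of Scalable Functions

Every M-convex function with domain in a unit cube is trivially scalable. A structure theorem therefore needs some room in the domain.

**Theorem 3.1:** For each $n\ge3$ there is a constant $C$ with the following property. Let $R$ be a positive integer, and let $f$ be a scalable M-convex function with $B(CR)\cap\mathbf Z^V\subseteq\operatorname{dom}f$. Suppose that
$$|f(x-\chi_i+\chi_j)-f(x)|\le G$$
whenever both arguments lie in $B(CR)\cap\mathbf Z^V$. Then there is a trivalent tree $T$ such that, on $B(R)\cap\mathbf Z^V$,

(i) $|f-g|\le CG$ for some $T$-sum $g$;

(ii) $|f-g'|\le CGR^{2/3}$ for some $T$-convex function $g'$.

For comparison, $f$ can vary by order $GR$ on $B(R)$. Any linear function may be subtracted from $f$ before $G$ is measured. In Example 2.2 we have $G=\mathrm O(R)$, while every tree sum has error $\Omega(R)$. Thus for $n\ge4$ the bound in (i) cannot be replaced by $\mathrm o(G)$ as $R\to\infty$.

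When arbitrarily fine scales are allowed, the error disappears.

**Theorem 3.2:** For a continuous function $f:H\to\mathbf R$, the following are equivalent.

(a) $f^{\alpha,b}$ is M-convex on $H_{\mathbf Z}$ for all real $\alpha>0$ and $b\in H$.

(b) For every positive integer $k$, the function $x\mapsto f(x/k)$ on $H_{\mathbf Z}$ is scalable.

(c) $f$ is tree-convex.

In particular, these functions form a finite union of translation-invariant convex cones. There are also two exact statements about the integer lattice.

**Corollary 3.3:** (i) An M-convex function $f:H_{\mathbf Z}\to\mathbf R$ is tree-convex if and only if $\bar f^{\alpha,b}$ is M-convex on $H_{\mathbf Z}$ for all rational $\alpha>0$ and rational $b\in H$.

(ii) A continuous function $H\to\mathbf R$ that is positively homogeneous of some degree has a scalable restriction to $H_{\mathbf Z}$ if and only if it is tree-convex.

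## 4. Analysis of Four Coordinates

Let $f,R,G$ be as in Theorem 3.1. Constants in $\mathrm O(\cdot)$ depend only on $n$. We evaluate $f$ only in $B(\mathrm O(R))$, with a constant independent of $C$, so $C$ can be chosen last.

Extend $f$ from $B(CR)\cap\mathbf Z^V$ to an $\mathrm O(G)$-Lipschitz function on $H$. Conditions (R) and (O) hold exactly for integral $(y,t)$. By rounding, they hold up to $\mathrm O(G)$ for real $(y,t)$. We write $\nabla_d\varphi(z)=\varphi(z+d)-\varphi(z)$.

### 4.1 Octahedra

Fix four elements, say $Q=\{1,2,3,4\}$, and the orthonormal vectors
$$e_1=\tfrac12(\chi_1+\chi_2-\chi_3-\chi_4),\quad e_2=\tfrac12(\chi_1-\chi_2+\chi_3-\chi_4),\quad e_3=\tfrac12(\chi_1-\chi_2-\chi_3+\chi_4).$$
A *slice* is a translate of their span in $H$. The six points of (O) are the vertices $p\pm te_i$ of an octahedron with center $p=y+\frac t2\sum_{i\in Q}\chi_i$. For $i=1,2,3$ and $t\in\mathbf R$, put
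$$P_i(p,t)=f(p+te_i)+f(p-te_i),\qquad m=\min_iP_i,\qquad u_i=P_i-m.$$
Condition (O) says that at most one $u_i$ is positive. Dividing an equatorial square into four squares gives, for $i\neq j$,
$$(P_i-P_j)(p,2t)=\sum_{q\in\{p\pm te_i,\;p\pm te_j\}}(P_i-P_j)(q,t).\tag{1}$$

We shall show that $u_i$ decreases by at most $\mathrm O(G)$ when the octahedron is enlarged along its $i$th axis.

### 4.2 Enlarging along an Axis

Work in a slice through a lattice point, and take that point as origin. In the basis $e_1,e_2,e_3$, the lattice is $\Lambda=\{q\in\mathbf Z^3\mid q_1+q_2+q_3\text{ even}\}$. The exchange directions, called *roots*, are $\pm e_i\pm e_j$ with $i\ne j$. Lattice octahedra correspond to
$$\Gamma=\{(p,t)\in\mathbf Z^4\mid p_1+p_2+p_3+t\text{ even}\}.$$

Put $X=(4e_1,4)$ and $Y=(-4e_1,4)$. The step $X$ moves the vertex $p+te_1$ by $8e_1$ and fixes the opposite vertex. The step $Y$ fixes $p+te_1$.

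Call $z\in\Gamma$ *deep* if $u_1>0$ at every point of $\Gamma$ within $\ell_\infty$-distance $K$ of $z$. Here $K$ is a sufficiently large absolute constant. Since $u_1(p,0)=0$, a deep point has $|t|>K$.

**Lemma 4.1:** There are signs $\varepsilon(z)\in\{\pm1\}$, defined for deep $z$, such that deep points differing by $X$ or $Y$ have the same sign, and
$$\varepsilon(z)\bigl(\nabla_Xu_1(z)-\nabla_Xu_1(z-Y)\bigr)\ge0.$$

*Proof.* Fix a deep point $\bar z=(\bar p,\bar t)$, and put $\bar q=\bar p+\bar te_2$. The argument uses only sizes $s\le16$ and neighborhoods of absolutely bounded radius. We take $K$ larger than these radii, so that $P_2=P_3=m$ at all octahedra near $\bar z$ that occur below.

For $(q,s)\in\Gamma$ put $w_s(q)=(P_2-P_3)(q,s)$. By (O), at $(q,s)$ we have
$$u_2=\max\{w_s,0\},\qquad u_3=\max\{-w_s,0\},\qquad u_1w_s=0.\tag{2}$$

Let $(p,t)\in\mathbf Z^4$ be near $\bar z$, with $(p,t+s)\in\Gamma$. Define
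$$\Delta_0\varphi=\sum_\pm\varphi(p,t\pm s),\qquad\Delta_j\varphi=\sum_\pm\varphi(p\pm se_j,t),\qquad U_{ij}=\sum_\pm u_j(p\pm te_i,s),$$
and put $\sigma=(\Delta_0-\Delta_1)u_1$.

**Claim 1:** We have
$$w_s(p+te_2)=-w_s(p-te_2),\qquad|w_s(p+te_2)|=|w_s(p+te_3)|,\qquad\sigma=U_{21}-|w_s(p+te_2)|.$$

[Proof of Claim 1] Expanding the definitions gives $\Delta_0P_i=\Delta_iP_i$ and $\Delta_jP_i=\sum_\pm P_j(p\pm te_i,s)$. Hence $(\Delta_j-\Delta_0)P_i=U_{ij}-U_{ii}$. As $P_2=P_3=m$ near $\bar z$,
$$(\Delta_j-\Delta_0)m=U_{2j}-U_{22}=U_{3j}-U_{33}\qquad(j=1,2,3).$$

The cases $j=3$ and $j=2$ give $U_{23}=U_{22}$ and $U_{32}=U_{33}$. Thus $w_s(p+te_i)=-w_s(p-te_i)$ for $i=2,3$, and (2) gives $U_{ii}=|w_s(p+te_i)|$.

Since $\Delta_0P_1=\Delta_1P_1$, the case $j=1$ gives $\sigma=U_{i1}-|w_s(p+te_i)|$ for $i=2,3$. By (2), at most one of these two nonnegative terms is nonzero. Hence $|w_s(p+te_i)|=\max\{-\sigma,0\}$ for both $i$. [End of Proof for Claim 1]

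**Claim 2:** For $q\in\Lambda$ near $\bar q$, the value $w_4(q)$ depends only on $q_1$. Moreover $w_8=4w_4$ and $w_{16}=16w_4$.

[Proof of Claim 2] The shift $(p,t)\mapsto(p+e_2,t+1)$ fixes $p-te_2$. The shifts $(p,t)\mapsto(p+e_3,t\pm1)$ each fix one of $p\pm te_3$. By Claim 1 and its proof,
$$w_s(q+2e_2)=w_s(q),\qquad|w_s(q+e_3\pm e_2)|=|w_s(q)|$$
near $\bar q$. Fix $q_1$. Then $w_1(q)=\psi(q_3)$ for a sequence $\psi$ of constant absolute value. By (1),
$$w_2(q)=2\psi(q_3)+\psi(q_3-1)+\psi(q_3+1),$$
and this also has constant absolute value.

Suppose $\psi\ne0$. Then every term of $\psi$ has the same number of neighbors of its own sign. So the signs are constant, alternate, or follow the pattern $++--$. In the first case (1) gives $w_4=16\psi$. In the second, $w_2=0$. In the third, $w_2(q+2e_3)=-w_2(q)$. In the last two cases (1) gives $w_4=0$, as it does when $\psi=0$.

Thus $w_4$ is constant for fixed $q_1$. Two more applications of (1) finish the proof. [End of Proof for Claim 2]

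**Claim 3:** The numbers $\lambda_j=w_4(\bar q+4je_1)$, $|j|\le3$, form an arithmetic progression. If they are not all zero, then $u_1(\bar q+4e_1,4)=0$.

[Proof of Claim 3] Suppose $w_4(q)\ne0$, and let $s\in\{4,8\}$ and $i\in\{2,3\}$. By (2) and Claim 2, $u_1$ vanishes at $(q,2s)$ and at $(q\pm se_i,s)$. Also $u_i(q,2s)=4u_i(q,s)$ and $u_i(q\pm se_i,s)=u_i(q,s)$. So (1), applied to $P_i-P_1$, gives
$$\sum_\pm(u_i-u_1)(q\pm se_1,s)=2u_i(q,s).\tag{3}$$
Subtracting the case $i=3$ from the case $i=2$, we obtain
$$\lambda_j\ne0\ \Longrightarrow\ \lambda_{j-1}+\lambda_{j+1}=\lambda_{j-2}+\lambda_{j+2}=2\lambda_j.$$

If $\lambda_j=0\ne\lambda_{j+1}$, this yields in turn $\lambda_{j+2}=2\lambda_{j+1}$, $\lambda_{j+3}=3\lambda_{j+1}$ and $\lambda_{j-1}=-\lambda_{j+1}$. The case $\lambda_j=0\ne\lambda_{j-1}$ is symmetric. Hence all the second differences vanish.

If $\lambda_1\ne0$, the last assertion follows from (2). Otherwise $\lambda_0\ne0$ and $\lambda_{-1}=2\lambda_0$. Then one of $u_2(\cdot,4)$ and $u_3(\cdot,4)$ vanishes at all three points $\bar q$, $\bar q\pm4e_1$. Equation (3) for that index, with $q=\bar q$ and $s=4$, proves the assertion. [End of Proof for Claim 3]

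Put $\varepsilon(\bar z)=+1$ if the progression is zero, and $\varepsilon(\bar z)=-1$ otherwise. By Claim 2, a step $X$ or $Y$ only shifts the index of the progression. So neighboring deep points have the same sign.

The difference $\nabla_Xu_1(\bar z)-\nabla_Xu_1(\bar z-Y)$ equals $\sigma$ at $(\bar p+4e_1,\bar t)$ with $s=4$. If $\varepsilon(\bar z)=+1$, then $\sigma=U_{21}\ge0$. Suppose $\varepsilon(\bar z)=-1$. By Claim 1, Claim 2 also holds near $\bar p-\bar te_2$, with the signs of $w_s$ reversed. Hence Claim 3 applies at both vertices, so $U_{21}=0$ and $\sigma\le0$. □

To treat points that are not deep, we use (R). It says that $\nabla_r\nabla_{r'}f\ge0$ for roots $r,r'$ with $r\cdot r'>0$. Let $r$ be one of the four roots $e_1\pm e_2$, $e_1\pm e_3$. The four roots $r'$ with $r\cdot r'=1$ generate $\Lambda$ and are permuted by $r'\mapsto r-r'$. Two of them add up to $2e_1$. Consequently,
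$$\nabla_{2e_1}\nabla_rf\ge0,\qquad\nabla_rf(q+kr+d)\ge\nabla_rf(q),\tag{4}$$
where $d\in\Lambda$ and $k$ is any integer that is large enough in terms of $\|d\|$.

Let $\kappa(q)$ be the sum of $\nabla_{2e_1}\nabla_rf(q')$ over the four roots $r=e_1\pm e_2,\ e_1\pm e_3$ and all $q'\in\Lambda$ within distance $K'$ of $q$. Here $K'$ is a constant that is large in terms of $K$. The terms are nonnegative and telescope along lines parallel to $e_1$. Therefore
$$\sum_{|j|\le\mathrm O(R)}\kappa(q+8je_1)=\mathrm O(G).\tag{5}$$

**Lemma 4.2:** If $z=(p,t)\in\Gamma$ is not deep, then $|\nabla_Xu_1(z)|=\mathrm O(\kappa(p+te_1))$.

*Proof.* Put $q=p+te_1$, $\kappa=\kappa(q)$ and $\gamma=\nabla_XP_1(z)=\nabla_{8e_1}f(q)$. The roots $e_1\pm e_2$, $e_1\pm e_3$ generate $\Lambda$. Hence $\nabla_XP_1=\gamma+\mathrm O(\kappa)$ at all points near $z$ used below.

Choose $z'\in\Gamma$ within distance $K$ of $z$ with $u_1(z')=0$. At any two points of $\Gamma$, some common index attains the minimum $m$, because two of the three indices do so at each point. Each $P_i$ is midpoint convex on $\Gamma$, so $m$ is midpoint convex too. For bounded $j$ this gives
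$$u_1(z'+jX)+u_1(z'-jX)\le P_1(z'+jX)+P_1(z'-jX)-2P_1(z')=\mathrm O(\kappa).$$
Since $u_1\ge0$, it follows that $\nabla_Xm(z'+jX)=\gamma+\mathrm O(\kappa)$.

For $i=2,3$, the step $X$ moves the vertices $p\pm te_i$ by $4(e_1\pm e_i)$. By (4), there is a constant $k$ such that $z^\pm=z'\pm kX$ satisfy
$$\nabla_XP_i(z^-)\le\nabla_XP_i(z)\le\nabla_XP_i(z^+)\qquad(i=2,3).$$

If $u_1(z)=0$, then $\nabla_Xu_1(z)\ge0$. Otherwise some $i\in\{2,3\}$ has $P_i=m$ at both $z$ and $z^++X$, and
$$\nabla_Xm(z)\le\nabla_XP_i(z)\le\nabla_XP_i(z^+)\le\nabla_Xm(z^+)=\gamma+\mathrm O(\kappa).$$
In either case $\nabla_Xu_1(z)\ge-\mathrm O(\kappa)$.

If $u_1(z+X)=0$, then $\nabla_Xu_1(z)\le0$. Otherwise some $i\in\{2,3\}$ has $P_i=m$ at both $z+X$ and $z^-$, and
$$\nabla_Xm(z)\ge\nabla_XP_i(z)\ge\nabla_XP_i(z^-)\ge\nabla_Xm(z^-)=\gamma+\mathrm O(\kappa).$$
In either case $\nabla_Xu_1(z)\le\mathrm O(\kappa)$. □

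From now on, centers and sizes may be real.

**Lemma 4.3:** If $t\ge0$ and $t'\ge t+|a|$, then $u_i(p+ae_i,t')\ge u_i(p,t)-\mathrm O(G)$.

*Proof.* By symmetry let $i=1$. First take $z_0\in\Gamma$ of nonnegative size, and put $z_j=z_0+jX$. We show that $u_1(z_J)\ge u_1(z_0)-\mathrm O(G)$ for $J\ge0$. Let $\kappa_j$ be the value of $\kappa$ at the vertex $p+te_1$ of $z_j$.

If $z_j$ is deep, take steps $-Y$ until the first point that is not deep. The vertex $p+te_1$ does not move, so Lemmas 4.1 and 4.2 give
$$\varepsilon(z_j)\,\nabla_Xu_1(z_j)\ge-\mathrm O(\kappa_j).\tag{6}$$

Suppose $\varepsilon(z_j)=-1$. Take steps $-X$ until the first point that is not deep. There $u_1=\mathrm O(G)$ by the Lipschitz bound, and all deep points passed have sign $-1$. Summing the increments by (5), (6) and Lemma 4.2 gives $u_1(z_j)=\mathrm O(G)$.

Let $j_*$ be the first index in $[0,J]$ at which $z_j$ is deep with sign $-1$, or $j_*=J$ if there is none. For $0\le j<j_*$ we have $\nabla_Xu_1(z_j)\ge-\mathrm O(\kappa_j)$. Hence $u_1(z_0)\le u_1(z_{j_*})+\mathrm O(G)$. Either $j_*=J$ or $u_1(z_{j_*})=\mathrm O(G)$, and both cases give the assertion.

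Relabeling $Q$ so that $e_1$ is reversed gives the same assertion for $Y$. Finally, $(ae_1,t'-t)$ is a nonnegative combination of $X$ and $Y$. Rounding the initial octahedron and the two coefficients costs $\mathrm O(G)$. □

### 4.3 Moving to a Standard Octahedron

Write $p_i=p\cdot e_i$ for $p\in H$.

**Lemma 4.4:** Let $\rho=\mathrm O(R)$, $|p_1|,|p_2|,|p_3|\le\rho$ and $0\le t\le\rho$. Let $p^*$ be the point of the same slice with $(p_1^*,p_2^*,p_3^*)=(3\rho,10\rho,30\rho)$, and let $100\rho\le t^*\le200\rho$. Then
$$u_i(p^*,t^*)\ge u_i(p,t)-\mathrm O(G)\qquad(i=1,2,3).$$

*Proof.* We first show that, for any octahedron $(q,s)$ with $s\ge0$ and any $j\ne i$,
$$u_i(q+se_j,2s)\ge u_i(q,s)-\mathrm O(G).\tag{7}$$
Apply (1) at $q+se_j$. One of the four smaller centers is $q$. Let $q'$ be any of the four. We can enlarge $(q,s)$ along $e_i$, and $(q',s)$ along $e_j$, to the same octahedron of size $3s$. Lemma 4.3 and (O) then give
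$$\min\{u_i(q,s),u_j(q',s)\}=\mathrm O(G).$$
So either $u_i(q,s)=\mathrm O(G)$ and (7) is trivial, or all four values $u_j(q',s)$ are $\mathrm O(G)$ and (7) follows from (1).

Now let $j<k$ be the two indices other than $i$. Enlarge $(p,t)$ concentrically to size $p_j^*-p_j$, and apply (7) in direction $e_j$. The new size is at most $2p_j^*+2\rho\le p_k^*-p_k$. Enlarge concentrically to size $p_k^*-p_k$, and apply (7) in direction $e_k$.

The center now agrees with $p^*$ in coordinates $j$ and $k$, and the size is at most $62\rho$. Since $|p_i^*-p_i|\le31\rho$, Lemma 4.3 takes us to $(p^*,t^*)$. Each of the five moves loses $\mathrm O(G)$. □

## 5. Construction of the Tree and the Decomposition

### 5.1 A Common Tree

The *excess* of a pairing $ij|kl$ at $(y,t)$ is $f_{ij}+f_{kl}$ minus the minimum in (O). The three excesses are the numbers $u_1,u_2,u_3$ above.

We use two theorems of Buneman [2], [3]; see also [14]. First, pairwise compatible splits all occur in some trivalent tree. Second, (O) makes $(M-f_{ij})_{i\ne j}$ a tree metric for large $M$. Thus for integral $(y,t)$ there are weights $c_S(y,t)\ge0$ with
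$$\text{excess of }ij|kl=\sum\{c_S(y,t)\mid S\text{ separates }\{i,j\}\text{ from }\{k,l\}\}.\tag{8}$$
For real $(y,t)$ we use the weights of a nearby integral pair. Then (8) holds up to $\mathrm O(G)$.

**Lemma 5.1:** Let $(y,t)$ and $(y',t')$ have entries $\mathrm O(R)$. Take two different pairings of a four-element set $Q$. Let $\mu$ be the smaller of the excess of the first at $(y,t)$ and the excess of the second at $(y',t')$. Then $\mu=\mathrm O(G)$.

*Proof.* We use induction on the number of coordinates outside $Q$ in which $y$ and $y'$ differ. The depth is at most $n$, so all constants depend only on $n$.

Apply Lemma 4.4 to both octahedra, with the same sufficiently large $\rho=\mathrm O(R)$. For the first choose $t^*=150\rho-y(V\setminus Q)/2$, and likewise for the second. The new vector $y$ is unchanged outside $Q$. Its coordinate at $i\in Q$ is
$$(3\rho e_1+10\rho e_2+30\rho e_3)(i)-75\rho,$$
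which does not depend on the slice. At a cost of $\mathrm O(G)$ in $\mu$, we may therefore assume that $y$ and $y'$ agree on $Q$.

If $y=y'$, we are done by (O). Otherwise choose $a\notin Q$ with $y(a)\ne y'(a)$. By (8), there are splits $S$ and $S'$, separating the first and the second pairing respectively, with
$$c_S(y,t),\ c_{S'}(y',t')\ge2^{-n}\mu-\mathrm O(G).$$
The elements of $Q$ lie in the four different cells cut out by $S$ and $S'$. So $a$ shares its cell with some $l\in Q$.

On $Q'=(Q\setminus\{l\})\cup\{a\}$, the splits $S$ and $S'$ again induce different pairings. By (8), their excesses at $(y,t)$ and $(y',t')$ are at least $2^{-n}\mu-\mathrm O(G)$. Since $y(l)=y'(l)$, fewer coordinates differ outside $Q'$ than outside $Q$. The induction hypothesis gives $\mu=\mathrm O(G)$. □

For leaves $i\ne j$ and $k\ne l$ of $T$, call the directed paths $i\to j$ and $k\to l$ *non-opposing* if they traverse no edge in opposite directions. Consider the following linear condition.

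**(T)** $f_{ik}+f_{jl}-f_{il}-f_{jk}\ge0$ for all non-opposing paths $i\to j$ and $k\to l$.

The left side is the mixed difference of $f$ along $t(\chi_i-\chi_j)$ and $t(\chi_k-\chi_l)$. For disjoint paths either path may be reversed, so (T) is an equality.

**Proposition 5.2:** For any $\rho=\mathrm O(R)$, there is a trivalent tree $T$ such that (T) holds up to $\mathrm O(G)$ whenever $\|y\|_\infty,t\le\rho$.

*Proof.* Consider the integral pairs $(y,t)$ with entries at most $\rho+\mathrm O(1)$ in absolute value. Two incompatible splits induce different pairings on some four-element set. By (8) and Lemma 5.1, there is $E=\mathrm O(G)$ such that the splits having weight greater than $E$ at one or more of these pairs are pairwise compatible. Let $T$ contain them all. Then any pairing not separated by an edge of $T$ has excess $\mathrm O(G)$.

If $i,j,k,l$ are distinct and the paths are non-opposing, no edge separates $il|jk$. This gives (T) up to $\mathrm O(G)$. In the remaining cases $i=k$ or $j=l$, and (T) is (R). □

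### 5.2 Decomposition into M-convex Terms

**Lemma 5.3:** Let $r$ be a positive integer or $\infty$, and put
$$\Pi=\{x\in H_{\mathbf Z}\mid|x(S)|\le r\text{ for every split }S\text{ of }T\}.$$
Suppose $g:\Pi\to\mathbf R$ satisfies (T) with $t=1$ whenever the four points lie in $\Pi$. Then $g$, extended by $+\infty$, is $T$-convex.

*Proof.* The set $\Pi$ is M-convex, by Proposition 2.1 applied to indicator functions. For $n=3$ the assertion is the local exchange theorem.

For $n\ge4$, cut an inner edge. This gives trees $T_1,T_2$, each with a new leaf $*$, and corresponding sets $\Pi_1,\Pi_2$. A point of $\Pi$ is a pair $(x_1,x_2)\in\Pi_1\times\Pi_2$ with a common *level* $s=x_1(*)=-x_2(*)$. Every level with $|s|\le r$ occurs. By the exchange property, each level of $\Pi_1$ or $\Pi_2$ is connected by exchanges, and each point has a neighbor on every adjacent level.

Paths on opposite sides of the cut are disjoint, so their mixed differences vanish. Hence
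$$g(x_1,x_2)=g_1(x_1)+g_2(x_2)$$
for some functions $g_1,g_2$.

Consider an instance of (T) for $g_1$ in which at most one path has $*$ as an end. Complete its four points by one point, or by two neighboring points, of $\Pi_2$. This gives an instance of (T) for $g$ in which the $g_2$-terms cancel. So these instances hold for $g_1$, and likewise for $g_2$. They are unaffected by adding a function of the level.

In every other instance both paths have $*$ as an end, and the four levels are $s-1,s,s,s+1$ with $|s|<r$. Let $a_1(s)$ and $a_2(s)$ be the infima of these mixed differences for $g_1$ and $g_2$. Joining any instance for $g_1$ to any instance for $g_2$ across the cut gives an instance for $g$. Hence both infima are finite, and $a_1(s)+a_2(s)\ge0$.

Choose $\varphi$ with $\varphi(s-1)-2\varphi(s)+\varphi(s+1)=-a_1(s)$. Then $g_1+\varphi$ and $g_2-\varphi$ satisfy (T), and induction applies. □

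### 5.3 Proofs of the Theorems

*Proof of Theorem 3.1 (i).* Take $T$ from Proposition 5.2, with $\rho$ a large multiple of $R$. For disjoint paths $i\to j$ and $k\to l$, put
$$\varphi(a,b)=f\bigl(x+a(\chi_i-\chi_j)+b(\chi_k-\chi_l)\bigr).$$
Let $\nu(I\times J)$ be the mixed difference of $\varphi$ over a rectangle. It is $\mathrm O(G)$ for squares. We extend this to all rectangles of size $\mathrm O(R)$ by a doubling argument in the manner of Hyers [5].

The bound for squares gives, for any $d=\mathrm O(R)$,
$$\varphi(a,b)+\varphi(b-d,a+d)=\varphi(a,a+d)+\varphi(b-d,b)+\mathrm O(G).$$
Apart from the error, the right side is a function of $a$ plus a function of $b$. Hence
$$\nu(I\times J)=-\nu((J-d)\times(I+d))+\mathrm O(G).$$
Using this twice shows that translation by $(d,-d)$ changes $\nu$ by $\mathrm O(G)$. The same argument for $\varphi(a,-b)$ treats $(d,d)$. So every translation of length $\mathrm O(R)$ changes $\nu$ by $\mathrm O(G)$.

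For $L=\mathrm O(R)$, let $A$ be the supremum of $|\nu([0,a]\times[0,b])|$ over $0\le a,b\le L$. If one side is at most $L/2$, doubling it bounds the value by $A/2+\mathrm O(G)$. Otherwise, removing a square leaves a translate of such a rectangle. Thus $A\le A/2+\mathrm O(G)$, and $A=\mathrm O(G)$.

For $n=3$ every function is a $T$-sum. For $n\ge4$, let $1,2$ be leaves adjacent to a common vertex $v$, and put $x'=x+x(2)(\chi_1-\chi_2)$. By the bound for rectangles, $f(x)-f(x')$ changes by $\mathrm O(G)$ when $x$ moves along $\chi_k-\chi_l$ with $k,l\notin\{1,2\}$. Moving all coordinates outside $\{1,2\}$ to a single leaf gives
$$f(x)=f(x')+h_v(x(1),x(2))+\mathrm O(G).$$
Now delete the leaf $2$, suppress $v$, and repeat with $f(x')$. No step increases $\|x\|_1$, so all points stay in $B(\mathrm O(R))$. □

*Proof of Theorem 3.1 (ii).* The preceding proof also gives a $T$-sum $g$ with $|f-g|=\mathrm O(G)$ on $B(2nR)$. There $g$ satisfies (T) up to $\mathrm O(G)$.

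Put $\ell=\lceil R^{2/3}\rceil$. For ordered pairs $i\ne j$, let $\xi_{ij}$ be independent and uniform on $\{0,\dots,\ell-1\}$. On the set $\Pi$ with $r=nR$, define
$$g'(x)=\mathbf E\,g\Bigl(x+\sum_{i\ne j}\xi_{ij}(\chi_i-\chi_j)\Bigr)+\frac{C'G}{\ell^2}\sum_{S\text{ split of }T}x(S)^2.$$

Take two non-opposing paths. If they share no edge, they share no vertex, because $T$ is trivalent. The mixed difference of $g'$ is then zero.

Suppose they share an edge. By telescoping, the unit mixed difference of the first term is $\ell^{-2}$ times an average of mixed differences of $g$ of size $\ell$. So it is at least $-\mathrm O(G)/\ell^2$. The second term contributes at least $2C'G/\ell^2$.

For a large constant $C'$, Lemma 5.3 shows that $g'$ is $T$-convex. On $B(R)\cap\mathbf Z^V\subseteq\Pi$ we have
$$|f-g'|=\mathrm O(G\ell+GR^2/\ell^2)=\mathrm O(GR^{2/3}).\qquad\square$$

*Proof of Theorem 3.2.* Proposition 2.1 gives (c)⇒(a), and (a)⇒(b) is immediate. Assume (b). Then $f$ is midpoint convex at rational points. Being continuous, it is convex and hence locally Lipschitz.

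Fix an integer $\rho>0$, and apply Proposition 5.2 to $x\mapsto f(x/k)$ with $R=k\rho$. Here $G\to0$ as $k\to\infty$. One tree occurs for infinitely many $k$. By continuity, $f$ satisfies (T) exactly for that tree whenever $\|y\|_\infty,t\le\rho$. One tree $T$ occurs for arbitrarily large $\rho$, so (T) holds everywhere.

Apply Lemma 5.3 with $r=\infty$ on the grid $2^{-k}H_{\mathbf Z}$. Extend each term convexly, and subtract a supporting affine function at $0$. On this grid we obtain
$$f=L_k+\sum_vh_{v,k}\circ\pi_v,$$
where $L_k$ is affine, and each $h_{v,k}$ is convex, nonnegative and zero at $0$.

Since $L_k(0)=f(0)$ and $L_k\le f$ at all $\chi_i-\chi_j$, the coefficients of $L_k$ are bounded. Also $0\le h_{v,k}\circ\pi_v\le f-L_k$ on $H_{\mathbf Z}$. So the convex functions $h_{v,k}$ are locally uniformly bounded, and a subsequence converges locally uniformly. The limits satisfy (R) for dyadic arguments, hence for all arguments. The limit of $L_k$ can be absorbed into the terms. Thus $f$ is $T$-convex. □

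*Proof of Corollary 3.3.* In (ii), $f(x/k)$ is a positive multiple of $f(x)$, so Theorem 3.2 applies. The "if" part of (i) is the implication (b)⇒(c) for $\bar f$.

Conversely, let $f=\sum_vh_v\circ\pi_v$ be finite and $T$-convex on $H_{\mathbf Z}$. Let $\bar h_v$ interpolate $h_v$ linearly on the unit triangles. By (R), each crease is convex. Each crease also lies on a line where one of the three arguments is constant. So $\bar h_v$ is convex and satisfies (R) for real arguments.

The convex function $F=\sum_v\bar h_v\circ\pi_v$ agrees with $f$ on $H_{\mathbf Z}$. It is affine on each polytope obtained by confining $x(S)$, for every split $S$ of $T$, between consecutive integers. These polytopes are integral, since the constraints can be written with a laminar family. Hence $F=\bar f$, and Proposition 2.1 applies. □

## 6. Conclusion

The algorithms of [9] apply to every tree-convex function with a bounded domain. Theorem 3.1 shows that, on large boxes well inside the domain, every scalable function is close to one of these. Theorem 3.2 makes the description exact for continuous finite-valued functions on the real hyperplane.

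We have not optimized the dependence of $C$ on $n$, and we do not know whether the factor $R^{2/3}$ in Theorem 3.1 (ii) can be removed. The results do not describe scalable functions near the boundary of their domains.
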